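\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PLS}{\mathtt{PLS}}
\newcommand{\NP}{\mathtt{NP}}

\title{Which Graphs Guarantee Stability? Two Dichotomies for\\ Graphical One-Sided Markets with Exchange Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ishizuka \cite{Ish23} showed that a graphical one-sided market with exchange costs has a core-stable allocation if the agent graph is edgeless or complete with uniform weights, or if the item graph is edgeless or complete. We prove that this guarantee extends to no other pair of graphs. For every other pair, with any prescribed weights, some valuations and costs leave no $3$-stable allocation. Deciding existence is $\NP$-hard even when each graph has a single edge.

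We also classify the complexity of finding a $2$-stable allocation on all pairs of hereditary graph classes, with weights, valuations and costs given as input. The problem is solvable in polynomial time if the agent graphs have bounded matching number, or if the item graphs become edgeless or complete after boundedly many vertex deletions. In every other case it is $\PLS$-complete.
\end{abstract}

\section{Introduction}
One-sided markets for indivisible items go back to Shapley and Scarf \cite{SS74}. An allocation in such a market is stable if no group of agents wishes to trade among themselves. Massand and Simon \cite{MS19} added externalities by means of two graphs: agents who are adjacent in an \emph{agent graph} earn a bonus when their items are adjacent in an \emph{item graph}. Ishizuka \cite{Ish23} then added a mediator, who charges each trader a possibly negative fee and accepts a trade only if the fees sum to at least zero.

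In Ishizuka's model, an allocation that is stable against pairs always exists, but finding one is $\PLS$-complete. An allocation that is stable against six agents need not exist. On the positive side, a core-stable allocation exists and is easy to find when one of the two graphs treats all pairs of vertices alike.

The negative results use graphs built for the purpose. In an application, however, the graphs are given, say by a friendship network and a floor plan. One may hope that simple graphs behave like those in the positive result. This paper determines how far that hope is justified.

\subsection{Our Contributions}
We first prove the exact converse of Ishizuka's positive result. A weighted agent graph and an item graph guarantee a $3$-stable allocation for all valuations and costs only if they satisfy the condition of that result (Theorem~\ref{thm:converse}). In particular, $k$-stable allocations can fail to exist for $k\in\{3,4,5\}$, the cases left open in \cite{Ish23}. Moreover, any pair of $n$-vertex graphs that violates the condition can encode any $3$-coloring instance with at most $n/100$ vertices (Theorem~\ref{thm:np}).

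We then turn to finding a $2$-stable allocation, where the tractable region is larger. Let $d$ be the smaller of two numbers: the matching number of the agent graph, and the number of vertex deletions needed to make the item graph edgeless or complete. We show that \emph{every} pair of graphs can encode every degree-five \textsc{Local Max-Cut} instance on up to a constant times $\sqrt d$ vertices (Theorem~\ref{thm:pls}). In this result the reduction also chooses the positive weights on the given agent edges. Conversely, a $2$-stable allocation can be found by solving $n^{O(d)}$ assignment problems (Theorem~\ref{thm:alg}). Together these give a dichotomy between polynomial time and $\PLS$-completeness for all pairs of hereditary classes (Corollary~\ref{cor:hereditary}).

\subsection{Related Works}
The closest works are \cite{MS19,Ish23}. Massand and Simon proved that finding a $2$-stable allocation without costs is $\PLS$-complete for agent graphs of degree six. Ishizuka lowered the degree to five using costs. Both reductions start from \textsc{Local Max-Cut} \cite{SY91,ET11}, copy its graph into the agent graph, and use a complete bipartite item graph. Our reduction chooses neither graph, and it applies even when both are perfect matchings. Ishizuka's market without a $6$-stable allocation is derived from a coordination game of Apt, de Keijzer, Rahn, Sch\"afer, and Simon \cite{AKRSS17}. The $\NP$-hardness of existence proved in \cite{MS19} concerns directed agent graphs, whereas ours are undirected.

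Elkind, Patel, Tsang, and Zick \cite{EPTZ20} studied similar utilities without costs. They showed that maximizing welfare is $\NP$-hard even if every agent has at most one friend. Bodlaender et al.\ \cite{BHJOOZ20} classified seat arrangement problems by the size of the components of the seat graph.

We borrow several ideas. The potential function is from \cite{MS19}. The use of costs to confine agents to blocks of items is from \cite[Claim~1]{Ish23}. Our algorithm is a simple extension of the enumeration in \cite[Theorem~5]{MS19}; see also the vertex cover algorithm in \cite{BHJOOZ20}. Hierarchies of weights are standard in $\PLS$-reductions \cite{SY91}. We avoid deadlocks by acquiring locks in a fixed order, as in operating systems \cite{Hav68}.

\section{Preliminaries}
We write $[\varphi]$ for $1$ if the statement $\varphi$ holds and for $0$ otherwise. A graph class is \emph{hereditary} if it is closed under isomorphism and induced subgraphs.

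\subsection{Markets with Exchange Costs}
We use the model of \cite{Ish23}. There are a set $N$ of $n$ agents and a set $A$ of $n$ items. The agent graph $\cA=(G,w)$ is a simple undirected graph $G$ on $N$ with positive edge weights $w_{ij}$. We put $w_{ij}=0$ on non-edges. The item graph $\cI$ is a simple undirected graph on $A$, with adjacency function $\chi(a,b)\in\{0,1\}$. Agent $i$ has a valuation $v_i:A\to\mathbb{R}_{\ge0}$ and a cost function $c_i:A\times A\to\mathbb{R}$. An allocation is a bijection $\pi:N\to A$, and it gives agent $i$ the utility
\[
u_i(\pi)=v_i(\pi(i))+\sum_{j\ne i}w_{ij}\,\chi(\pi(i),\pi(j)).
\]

In an \emph{exchange}, a non-empty coalition $X$ permutes its items so that every member receives a different item from the one she held. Let $\pi'$ be the resulting allocation. The \emph{gain} of $i\in X$ is $u_i(\pi')-u_i(\pi)$, and her cost is $c_i(\pi(i),\pi'(i))$. The exchange \emph{blocks} $\pi$ if each member's gain exceeds her cost and the members' costs sum to at least zero. An allocation is \emph{$k$-stable} if no exchange with $|X|\le k$ blocks it, and \emph{core-stable} if no exchange blocks it.

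Adding a constant to $v_i$ changes no gain, so we freely use negative valuations. In a swap of two agents, the two gains add up to the change in
\[
\Phi(\pi)=\sum_i v_i(\pi(i))+\sum_{\{i,j\}}w_{ij}\,\chi(\pi(i),\pi(j)).
\]
Hence a blocking swap increases $\Phi$, and a maximizer of $\Phi$ is $2$-stable \cite{MS19,Ish23}.

\begin{definition}
The pair $(\cA,\cI)$ is \emph{flat} if $\cA$ is edgeless or is complete with all weights equal, or if $\cI$ is edgeless or complete.
\end{definition}

\begin{definition}
Let $\nu(G)$ be the size of a maximum matching of $G$. Let $\kappa(\cI)$ be the least number of vertices whose deletion makes $\cI$ edgeless or complete. We put $d(G,\cI)=\min\{\nu(G),\kappa(\cI)\}$.
\end{definition}

\subsection{Computational Problems}
Given a market with integer data in binary, \textsc{Exist $k$-Stable Allocation} asks whether it has a $k$-stable allocation, and \textsc{Find $2$-Stable Allocation} asks for a $2$-stable allocation. The latter belongs to the class $\PLS$ of \cite{JPY88}, as shown in \cite{Ish23}.

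In \textsc{Local Max-Cut}, we are given a graph $(V,E)$ with positive integer edge weights $\omega$. We seek an assignment $z\in\{0,1\}^V$ whose cut weight cannot be increased by changing one coordinate.

\begin{theorem}[Els\"asser and Tscheuschner \cite{ET11}]\label{thm:et}
\textsc{Local Max-Cut} is $\PLS$-complete on graphs of maximum degree at most five.
\end{theorem}

\section{Main Results}
\subsection{Non-Existence of Three-Stable Allocations}
Our starting point is the following guarantee.

\begin{theorem}[{Ishizuka \cite[Section~3.3]{Ish23}}]\label{thm:ish}
Every market on a flat pair has a core-stable allocation, and one can be computed in polynomial time.
\end{theorem}

No further pair of graphs can be added to it, even if we only ask for stability against three agents.

\begin{theorem}\label{thm:converse}
For a weighted agent graph $\cA$ and an item graph $\cI$ with equally many vertices, the following are equivalent.
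\begin{enumerate}[label=(\alph*),nosep]
\item The pair $(\cA,\cI)$ is flat.
\item For all valuations and costs, there is a core-stable allocation.
\item For all valuations and costs, there is a $3$-stable allocation.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:converse}. A non-flat pair contains three agents with unequal mutual weights and three items with unequal mutual adjacencies. We freeze all other agents. An edge inside a coalition counts twice in the coalition's total gain, but only once in $\Phi$. A rotation of the three agents can therefore block while decreasing $\Phi$. We arrange that such a rotation blocks the maximizer of $\Phi$, and that swaps block the other five arrangements.
\end{proof}

The same obstruction makes existence hard to decide.

\begin{theorem}\label{thm:np}
There is a polynomial-time algorithm that takes a graph $F$ with $r\ge1$ vertices and any non-flat pair $(\cA,\cI)$ with rational weights and $n\ge100r$ agents, and outputs rational valuations and costs with the following property. If $F$ is $3$-colorable, the market has a core-stable allocation. Otherwise it has no $3$-stable allocation. If all weights are integer multiples of $12$, the output is integral.
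\end{theorem}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:np}. One of the three agents above is allowed to escape to an outside item. She can stay there only if other agents display a proper coloring.
\end{proof}

For fixed $k$, we can test $k$-stability by enumeration. Since $3$-coloring is $\NP$-complete \cite{GJ79}, one special case is the following.

\begin{corollary}
For each fixed $k\ge3$, \textsc{Exist $k$-Stable Allocation} is $\NP$-complete even if the agent graph and the item graph have exactly one edge each.
\end{corollary}

\subsection{Hardness of Two-Stable Allocations}
A reduction that works for all graphs cannot store its input in them. We therefore pass through an intermediate problem whose only non-linear terms involve disjoint pairs of bits.

\begin{definition}
A \emph{slot system} has a set of \emph{slots} partitioned into \emph{groups}. Each group has as many \emph{tokens} as slots. An integer $f(t,s,x)$ is given for each token $t$, each slot $s$ of its group, and each $x\in\{0,1\}$. The set of all slots is also partitioned into pairs $\{s,\bar s\}$, called \emph{links}, each with an integer $J_{s\bar s}$.

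A \emph{state} assigns a token $t_s$ and a bit $x_s$ to each slot $s$, so that the tokens of each group fill its slots. Its value is
\[
\sum_s f(t_s,s,x_s)+\sum_{\text{links }\{s,\bar s\}}J_{s\bar s}\,x_sx_{\bar s}.
\]
A state is \emph{locally optimal} if its value cannot be increased by flipping one bit or by swapping two tokens of the same group. In a swap, the bits stay with the slots.
\end{definition}

\begin{lemma}\label{lem:slots}
From a \textsc{Local Max-Cut} instance with $r$ vertices and maximum degree at most five, we can construct in polynomial time a slot system with $O(r^2)$ links, each of whose locally optimal states yields a solution of the instance in polynomial time.
\end{lemma}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:slots}. The value of a vertex is repeated along a row of slots, which includes one slot for each incident edge. To flip the vertex, a token walks along the row and flips the bits one at a time. The token's own value cancels each change in the cut weight, and the net improvement is collected when it leaves the row. Locks hold the neighboring rows fixed in the meantime. The main work is to exclude local optima at malformed or deadlocked states.
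\end{proof}

Next we identify the piece of an item graph that can carry one link.

\begin{definition}
A \emph{socket} consists of two disjoint triples of items $(a,b,b')$ and $(\bar a,\bar b,\bar b')$ such that $\chi$ is constant on each of $\{a\}\times\{\bar b,\bar b'\}$, $\{b,b'\}\times\{\bar a\}$ and $\{b,b'\}\times\{\bar b,\bar b'\}$, and
\[
\delta:=\chi(a,\bar a)-\chi(a,\bar b)-\chi(b,\bar a)+\chi(b,\bar b)\ne0 .
\]
\end{definition}

\begin{lemma}\label{lem:sockets}
If $\kappa(\cI)\ge6m+4^{15}$, then $\cI$ contains $m$ disjoint sockets, and they can be found in polynomial time.
\end{lemma}
\begin{proof}
Repeatedly find a socket by exhaustive search and delete its six vertices. Suppose that this stops after fewer than $m$ rounds. The remaining graph $H$ has no socket, and $\kappa(H)>4^{15}$. By Ramsey's theorem, $H$ has a clique or an independent set $S$ of size $16$. Complementation preserves sockets and $\kappa$, so we may assume that $S$ is independent.

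Let $a\ne\bar a$ be vertices. Suppose that four vertices of $S\setminus\{a,\bar a\}$ have a common adjacency $\alpha\in\{0,1\}$ to $a$ and a common adjacency $\bar\alpha$ to $\bar a$. Since there is no socket,
\begin{equation}\label{eq:nosocket}
\chi(a,\bar a)=\alpha+\bar\alpha .
\end{equation}
Call a vertex \emph{universal} if it is adjacent to all other vertices of $H$. Two universal vertices would contradict \eqref{eq:nosocket} with $\alpha=\bar\alpha=1$, so there is at most one.

A vertex $a$ with a non-neighbor $\bar a$ has at most six neighbors in $S$. Otherwise four of these neighbors agree on $\bar a$, and \eqref{eq:nosocket} reads $0=1+\bar\alpha$. So if two non-universal vertices were adjacent, four vertices of $S$ would be adjacent to neither, and \eqref{eq:nosocket} would read $1=0$. The non-universal vertices are thus independent. Hence $\kappa(H)\le1$, a contradiction.
\end{proof}

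\begin{lemma}\label{lem:embed}
Suppose we are given a slot system with $m$ links, an $n$-vertex graph $G$ with a matching of size $m$, and an $n$-vertex item graph with $m$ disjoint sockets. In polynomial time we can compute positive integer weights on the edges of $G$, integer valuations and integer costs such that every $2$-stable allocation yields a locally optimal state in polynomial time.
\end{lemma}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:embed}. Each link uses one matching edge and one socket. A bit records whether an end of the edge holds the first item of her triple. The difficulty is that her gain from changing this bit depends on the linked bit, while her cost does not. The items $b$ and $b'$ give her two routes, which we price for the favorable and the unfavorable case, respectively.
\end{proof}

Combining the three lemmas gives our main hardness result.

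\begin{theorem}\label{thm:pls}
There are a constant $C$ and a polynomial-time algorithm with the following property. The input is a \textsc{Local Max-Cut} instance with $r$ vertices and maximum degree at most five, together with any two graphs $G$ and $\cI$ that have equally many vertices and satisfy $d(G,\cI)\ge Cr^2$. The output consists of positive integer weights on the edges of $G$, integer valuations and integer costs. Every $2$-stable allocation of the resulting market yields a solution of the instance in polynomial time.
\end{theorem}

For example, \textsc{Find $2$-Stable Allocation} is $\PLS$-complete when both graphs are perfect matchings, when both are paths, and when both are square grids.

\subsection{Polynomial-Time Computability}
\begin{theorem}\label{thm:alg}
A $2$-stable allocation can be computed in time $n^{O(d)}$ times a polynomial in the input length, where $d=d(G,\cI)$.
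\end{theorem}
\begin{proof}
It suffices to maximize $\Phi$. By exhaustive search in order of size, we find a set $S$ of size at most $2d$ that is either a vertex cover of $G$, or a set of items whose deletion makes $\cI$ edgeless or complete. In the first case, enumerate the items held by $S$. In the second, enumerate the agents holding $S$. In both cases the edges between two remaining agents contribute a constant to $\Phi$. Every other term depends on the item of at most one remaining agent. A maximum-weight bipartite matching therefore completes the allocation optimally.
\end{proof}

\begin{corollary}\label{cor:hereditary}
Let $\mathcal G$ and $\mathcal H$ be hereditary classes. Consider \textsc{Find $2$-Stable Allocation} on markets with $G\in\mathcal G$ and $\cI\in\mathcal H$, and with arbitrary positive weights, valuations and costs. It is solvable in polynomial time if $\nu$ is bounded on $\mathcal G$ or $\kappa$ is bounded on $\mathcal H$. Otherwise it is $\PLS$-complete.
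\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{thm:alg}. In the remaining case, Lemma~\ref{lem:sockets} shows that graphs in $\mathcal H$ contain arbitrarily many disjoint sockets. By Ramsey's theorem and heredity, for each $m$ some graph in $\mathcal H$ consists of a sequence of $m$ disjoint sockets with a common internal adjacency pattern, and with a common pattern between the $i$th and the $j$th socket for all $i<j$. There are finitely many patterns, so one choice works for infinitely many $m$, and by heredity for all $m$. With this choice fixed, the graph can be built in time polynomial in $m$.

The same argument, with edges in place of sockets, builds a graph in $\mathcal G$ on $6m$ vertices with a perfect matching. Now apply Theorem~\ref{thm:et} and Lemmas~\ref{lem:slots} and~\ref{lem:embed}.
\end{proof}

\begin{remark}
This classification depends on the costs. Suppose that all costs are zero and that $G$ has maximum degree one. Let the components of $G$ choose items in turn, in the spirit of \cite{EPTZ20}, each maximizing its own terms of $\Phi$. A blocking swap would improve the choice of the earliest component involved. So this polynomial-time procedure is $2$-stable on every item graph.
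\end{remark}

\section{Conclusions}
Flatness is exactly the condition on the two graphs that guarantees a core-stable, or even a $3$-stable, allocation. On hereditary classes, the parameter $d$ separates the polynomial-time cases of finding a $2$-stable allocation from the $\PLS$-complete ones.

Two questions remain open. Theorem~\ref{thm:pls} chooses exponentially large edge weights, and we do not know the classification when the weights are prescribed, for example when they all equal one. We also do not know whether the factor $n^{O(d)}$ in Theorem~\ref{thm:alg} can be replaced by a function of $d$ alone.

\begin{thebibliography}{99}
\bibitem{AKRSS17} K.~R. Apt, B.~de Keijzer, M.~Rahn, G.~Sch\"afer, and S.~Simon. Coordination games on graphs. \emph{International Journal of Game Theory}, 46, 2017.
\bibitem{BHJOOZ20} H.~L. Bodlaender, T.~Hanaka, L.~Jaffke, H.~Ono, Y.~Otachi, and T.~C. van der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898, 2020.
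\bibitem{EPTZ20} E.~Elkind, N.~Patel, A.~Tsang, and Y.~Zick. Keeping your friends close: Land allocation with friends. arXiv:2003.03558, 2020.
\bibitem{ET11} R.~Els\"asser and T.~Tscheuschner. Settling the complexity of local max-cut (almost) completely. In \emph{ICALP}, 2011.
\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{Hav68} J.~W. Havender. Avoiding deadlock in multitasking systems. \emph{IBM Systems Journal}, 7, 1968.
\bibitem{Ish23} T.~Ishizuka. Graphical one-sided markets with exchange costs. arXiv:2305.12604, 2023.
\bibitem{JPY88} D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis. How easy is local search? \emph{Journal of Computer and System Sciences}, 37, 1988.
\bibitem{MS19} S.~Massand and S.~Simon. Graphical one-sided markets. In \emph{IJCAI}, pages 492--498, 2019.
\bibitem{SY91} A.~A. Sch\"affer and M.~Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM Journal on Computing}, 20, 1991.
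\bibitem{SS74} L.~Shapley and H.~Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1, 1974.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
Theorem~\ref{thm:ish} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. It remains to construct, on a given non-flat pair, a market with no $3$-stable allocation.

\paragraph{Confinement.}
Suppose that the agents and items are partitioned into \emph{blocks}, each with equally many agents and items. An allocation is \emph{valid} if every agent holds an item of her block. Given provisional valuations, let $M$ be an integer exceeding every difference between two utilities of the same agent. Add $2M$ to each agent's valuation of the items in her block. Whenever $a$ is outside the block of agent $i$ and $b$ is outside the block of $a$, set
\[
c_i(a,b)=\begin{cases}M&\text{if $b$ is in the block of $i$,}\\-M&\text{otherwise.}\end{cases}
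\]
All costs that we leave unspecified are \emph{prohibitive}, that is, equal to $3M$. This exceeds every gain.

\begin{claim}\label{cl:valid}
Every invalid allocation is blocked by a swap.
\end{claim}
\begin{proof}
Let $i$ hold an item outside her block. Then an agent $j$ of another block holds an item in the block of $i$. Swap them. Agent $i$ gains more than $M$ and pays $M$. Agent $j$ either gains more than $M$ and pays $M$, or gains more than $-M$ and pays $-M$.
\end{proof}

\paragraph{The triangle.}
Since the pair is not flat, $n\ge3$. A function on pairs that is constant on every triple is constant. So there are three agents on which $w$ is not constant, and three items on which $\chi$ is not constant. Name the items $0,1,2$ so that
\[
\chi(0,1)=\chi(0,2)=\rho,\qquad \chi(1,2)=\rho+s,\qquad s\in\{-1,1\}.
\]
For the three agents $i,j,k$ in any order, put $W_k=s\,w_{ij}$. Name the agents $0,1,2$ so that $W_1>W_0$, and let $\varepsilon=(W_1-W_0)/4$.

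These agents and items form one block, the \emph{triangle}. Every other block has one agent and one item. In a valid allocation, the agents outside the triangle contribute to the utility of a triangle agent $i$ an amount $h_i(a)$ that depends only on her item $a$. This is the only property of the other blocks that we use. For $\{i,j,k\}=\{0,1,2\}$ and $a\in\{0,1,2\}$, take the provisional valuation
\[
v_i(a)=\varepsilon[a=i]-W_i[a=0]-h_i(a)-\rho(w_{ij}+w_{ik}).
\]
Set all other provisional valuations to zero, and apply confinement. In a valid allocation in which agent $k$ holds item $0$, each triangle agent $i$ has
\begin{equation}\label{eq:triangle}
u_i(\pi)=2M+\varepsilon[\pi(i)=i]+\begin{cases}-W_k&\text{if }i=k,\\ W_k&\text{if }i\ne k.\end{cases}
\end{equation}

\begin{claim}\label{cl:triangle}
The costs of triangle agents for moves between triangle items can be chosen so that every valid allocation is blocked by at most three agents.
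\end{claim}
\begin{proof}
A valid allocation induces a permutation of $\{0,1,2\}$. We designate one exchange for each permutation, and compute the members' total gain from \eqref{eq:triangle}.
\begin{enumerate}[label=(\roman*),nosep]
\item At the identity, agents $0,1,2$ take items $2,0,1$, respectively. The total gain is $W_1-W_0-3\varepsilon=\varepsilon$.
\item At a transposition, the two displaced agents swap. If one of them holds item $0$, their $W$-terms cancel both before and after the swap. Otherwise these terms do not change. The total gain is $2\varepsilon$.
\item At a permutation with no fixed point, the holders of items $1$ and $2$ swap. This creates one fixed point and keeps the holder of item $0$. The total gain is $\varepsilon$.
\end{enumerate}
A move of an agent $i$ from $a$ to $b$ has the same gain wherever it occurs in this list. Indeed, $a=i$ in (i), whereas $a\ne i$ in (ii) and (iii). Within (ii) and (iii), a move involving item $0$ occurs only once, and a move between items $1$ and $2$ has gain $\varepsilon[b=i]$.

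We may therefore set the cost of each listed move to its gain minus $\varepsilon/3$. In each designated exchange, every gain exceeds the corresponding cost, and the costs sum to at least $\varepsilon-3\cdot\varepsilon/3=0$.
\end{proof}

By Claims~\ref{cl:valid} and~\ref{cl:triangle}, no allocation is $3$-stable. \qed

\section{Proof of Theorem \ref{thm:np}}\label{app:np}
Let $F'$ consist of four disjoint copies of $F$. Choose the triangle as in Appendix~\ref{app:converse}. Each of the other $n-3\ge96r+1$ items has one of eight adjacency patterns to the triangle items, so some $12r+1$ of them share a pattern. Name these items $e$ and $(x,\gamma)$, for $x\in V(F')$ and $\gamma\in\{1,2,3\}$. They form the \emph{coloring block} together with any $12r+1$ agents outside the triangle. Among these agents we name one $p_x$ for each $x\in V(F')$, and we call the other $8r+1$ \emph{dummies}. All remaining blocks have one agent and one item. The common pattern ensures that the amounts $h_i(a)$ are still well defined.

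Start with the provisional valuations of Appendix~\ref{app:converse}. Let $R$ be an integer exceeding every difference between two utilities of the same agent. Lower $v_{p_x}((x,\gamma))$ to $-R$ for all $x$ and $\gamma$, and lower $v_0(e)$ to $-2R$. Then apply confinement, use the costs of Claim~\ref{cl:triangle}, and set:
\begin{enumerate}[label=(C\arabic*),nosep]
\item $c_{p_x}((x,\gamma),(y,\gamma))=0$ whenever $x$ and $y$ are adjacent in $F'$;
\item $c_{p_x}(a,e)=-R$ for each item $a=(y,\gamma)$ with $y\ne x$;
\item $c_0(e,b)=R$ for each item $b\ne e$ outside the triangle, while $c_0(e,b)$ is prohibitive for $b$ in the triangle.
\end{enumerate}
Rule (C3) overrides the confinement costs of agent $0$ at $e$. The non-prohibitive moves in (C1), (C2) and (C3) always have gains exceeding $0$, $-R$ and $R$, respectively. The construction takes polynomial time. If the weights are multiples of $12$, then $\varepsilon/3$ is an integer, and so are all valuations and costs.

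\begin{claim}
If there is a $3$-stable allocation $\pi$, then $F$ is $3$-colorable.
\end{claim}
\begin{proof}
If $\pi(0)\ne e$, then (C3) is irrelevant at $\pi$, and Claim~\ref{cl:valid} or Claim~\ref{cl:triangle} gives a blocking exchange. Hence $\pi(0)=e$.

Suppose that $p_x$ holds neither a triangle item nor an item $(x,\gamma)$. Her gain from moving to $e$ exceeds her cost, which is $-R$ by (C2) or $M$ by confinement. Agent $0$ pays $R$ for the opposite move, so their swap blocks $\pi$.

At most three agents hold triangle items. Thus, in some copy of $F$, every $p_x$ holds an item $(x,\gamma(x))$. If adjacent vertices $x,y$ of this copy had $\gamma(x)=\gamma(y)$, then $p_x$ and $p_y$ would block by (C1).
\end{proof}

\begin{claim}
If $F$ is $3$-colorable, then there is a core-stable allocation.
\end{claim}
\begin{proof}
Let $\gamma$ be a proper coloring of $F'$. Give $(x,\gamma(x))$ to $p_x$, item $e$ to agent $0$, and item $0$ to a dummy $z$. The other dummies receive the remaining items of the coloring block, and the agents in one-item blocks receive their own items. Give items $1,2$ to agents $1,2$ in an order that maximizes $\Phi$.

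Suppose that a coalition $X$ blocks. The dummies other than $z$ and the agents in one-item blocks have only prohibitive moves, so they are not in $X$. The non-prohibitive moves of $p_x$ lead to items $(y,\gamma(x))$ with $y$ adjacent to $x$. These are held by dummies other than $z$, so $p_x\notin X$. The non-prohibitive moves of agent $0$ lead to items held by agents already excluded, so $0\notin X$.

Hence $X\subseteq\{z,1,2\}$. The moves of $z$ within the triangle are prohibitive, so $X=\{1,2\}$. But a blocking swap increases $\Phi$, contrary to our choice.
\end{proof}

\section{Proof of Lemma \ref{lem:slots}}\label{app:slots}
We begin with three conventions. First, we may leave a slot unlinked, since it can be linked with coefficient zero to a new one-slot group. Second, we may use any integer function of two linked bits, since its linear part can be absorbed in $f$. Third, we may optimize a list of such objectives lexicographically. If all of them are bounded by $B$ in absolute value, we weight them by decreasing powers of $2B+1$, negating those to be minimized. For a list of polynomial length, the resulting numbers have polynomially many bits.

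\paragraph{Rails.}
A \emph{rail} is a sequence of slots $0,\dots,L$ with tokens $e_1,\dots,e_L$, called its \emph{fillers}. The \emph{penalty} of $e_k$ is $0$ if it is in slot $k$ with bit $0$ or in slot $k-1$ with bit $1$. The penalty is $1$ if it is in slot $k$ with bit $1$, and $2$ otherwise. A token in slot $j$ of a rail has \emph{position} $2j+x_j$. The \emph{ends} of the rail are the positions $0$ and $2L+1$, and the latter is its \emph{top}.

A rail is \emph{in order} if all its fillers have penalty $0$. Then exactly one slot $j$ contains none of them, and the token in that slot is the \emph{rider}. The earlier slots have bit $1$ and the later slots have bit $0$. Thus slot $k$ has bit $1$ exactly when the rider's position is at least $2k+1$.

The rider \emph{steps up} from position $2j$ by flipping $x_j$, and from a position $2j+1$ below the top by swapping with $e_{j+1}$. A \emph{step down} is the reverse. Each step is a single move, changes the position by one, and keeps the rail in order.

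\paragraph{Slots and tokens.}
Let $(V,E,\omega)$ be the instance. We may assume that it has no isolated vertex. Write $\Gamma(v)$ for the set of neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. A \emph{task of $v$} is a pair $\theta=(v,\sigma)$, where $\sigma\in\{0,1\}^{\Gamma[v]}$ is an assignment under which flipping $v$ strictly increases the cut weight. There are at most $64r$ tasks. Fix a linear order on the unordered pairs of distinct tasks.

Each vertex $u$ has a \emph{vertex rail} $R_u$, made of five consecutive zones:
\[
\text{$0$-sensors},\quad\text{$0$-locks},\quad\text{edge slots},\quad\text{$1$-locks},\quad\text{$1$-sensors}.
\]
It has one edge slot for each edge at $u$, and the two slots of an edge are linked. For each task $\theta=(v,\sigma)$, the rail $R_u$ has a $\sigma(u)$-sensor belonging to $\theta$ if $u\in\Gamma[v]$, and a $\sigma(u)$-lock belonging to $\theta$ if $u\in\Gamma(v)$.

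Each task $\theta=(v,\sigma)$ has a \emph{task rail} $R_\theta$ with two kinds of slots.
\begin{itemize}[nosep]
\item First, for each $u\in\Gamma(v)$, there is a slot linked to the lock of $\theta$ in $R_u$. This link is \emph{violated} if the slot in $R_\theta$ has bit $1$ and the lock has bit $1-\sigma(u)$.
\item Then, for each task $\theta'\ne\theta$, there is a slot for the pair $\{\theta,\theta'\}$, linked to the slot for that pair in $R_{\theta'}$. These slots appear in the fixed order of pairs. Such a link is \emph{violated} if both bits are $1$.
\end{itemize}
For each $u\in\Gamma[v]$, the task also has a \emph{waiting slot}, linked to its sensor in $R_u$. The \emph{region} of $\theta$ consists of $R_\theta$ and these waiting slots.

The group of $v$ consists of $R_v$ and the regions of the tasks of $v$. Besides the fillers, its tokens are one \emph{keeper} $K_v$ and, for each task $\theta$ of $v$, one \emph{courier} $C_\theta$ and $|\Gamma[v]|$ \emph{blanks}. So the group has equally many tokens and slots. There are $O(r^2)$ slots in total.

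For $\theta=(v,\sigma)$, let $p_\theta$ be position $0$ of $R_v$ if $\sigma(v)=0$, and the top of $R_v$ otherwise. Let $\bar p_\theta$ be the other end. Let $y_u(p)$ be the bit of the slot for the edge $uv$ in $R_v$ when the rider is at position $p$. Define
\[
g_\theta(p)=\sum_{u\in\Gamma(v)}\omega(uv)\Bigl([y_u(p)\ne\sigma(u)]-[\sigma(v)\ne\sigma(u)]\Bigr).
\]
Then $g_\theta(p_\theta)=0$ and $g_\theta(\bar p_\theta)>0$.

\paragraph{The objective.}
The criteria are listed in decreasing priority.
\begin{enumerate}[label=(O\arabic*),itemsep=1pt,leftmargin=*]
\item Minimize the penalty of each filler of a vertex rail. Each filler is a separate criterion, with $e_k$ before $e_{k+1}$.
\item Minimize the number of violated links.
\item As in (O1), for the fillers of task rails.
\item Minimize the number of keepers that are neither in their vertex rail nor at the top of a task rail.
\item Minimize the number of blanks outside the region of their task.
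\item Minimize the number of couriers in the region of another task.
\item Minimize the sum of the following distances over all keepers in vertex rails. Let $j$ be the first edge slot of the rail. A keeper at a position $p\le2j$ has distance $p$, and any other keeper has distance equal to the top position minus $p$.
\item Maximize the total weight of the edges whose two slots have different bits, minus $g_\theta(p)$ for each courier $C_\theta$ at a position $p$ of its vertex rail.
\item Maximize the sum of $1+|p-p_\theta|$ over all couriers $C_\theta$ at a position $p$ of their vertex rail.
\item Minimize the number of waiting slots whose bit differs from that of the linked sensor.
\item Maximize the total score of the couriers. The courier of $(v,\sigma)$ scores $1$ in its waiting slot for $u$ if that slot has bit $1-\sigma(u)$, and $-1$ if it has bit $\sigma(u)$. It scores $0$ outside its waiting slots.
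\item Maximize the sum of the positions of couriers in task rails, minus the sum of the positions of blanks in task rails.
\end{enumerate}
Every term depends either on one slot, its token and its bit, or on two linked bits. So this defines a slot system, computable in polynomial time.

Fix a locally optimal state. No move improves a criterion without worsening an earlier one. We use this fact throughout.

\begin{claim}\label{cl:rails}
Every rail is in order, and no link is violated.
\end{claim}
\begin{proof}
Suppose that a filler $e_k$ of a vertex rail has positive penalty. If it is in slot $k$, reset that bit to $0$. Otherwise swap it into slot $k$. Its penalty decreases in both cases. The only filler whose penalty can increase is $e_{k+1}$, which has lower priority. So all vertex rails are in order.

A violated link has a slot with bit $1$ in a task rail. Resetting this bit improves (O2) and preserves (O1). So no link is violated.

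The first argument now applies to task rails. Its moves displace no filler of a vertex rail, and resetting a bit in a task rail violates no link.
\end{proof}

From now on, swaps of two non-fillers preserve (O1)--(O3), and steps preserve (O1) and (O3).

\begin{claim}\label{cl:tokens}
All blanks are in their regions. For each vertex $v$, one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $K_v$ rides $R_v$, and every courier of $v$ is in its own region.
\item For one task $\theta$ of $v$, the keeper $K_v$ is at the top of $R_\theta$ and $C_\theta$ rides $R_v$. Every other courier of $v$ is in its own region. We then call $\theta$ \emph{active}.
\end{enumerate}
\end{claim}
\begin{proof}
If $K_v$ were counted in (O4), swapping it with the rider of $R_v$ would improve (O4). In particular, no keeper is in a waiting slot.

Suppose that a blank of $\theta$ is outside its region. Then some waiting slot of $\theta$ holds a courier or a blank of another task, and swapping the two tokens improves (O5). So each region contains its fillers, its blanks, and exactly one further token, its \emph{guest}.

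Suppose that the guest of a task $\theta'$ is a courier other than $C_{\theta'}$. If $C_{\theta'}$ is in another region, swapping it with this guest improves (O6). Hence $C_{\theta'}$ must ride $R_v$. This proves (a) when $K_v$ rides $R_v$.

Otherwise $K_v$ is at the top of some $R_\theta$, and a courier $C_{\theta'}$ rides $R_v$. By the previous paragraph, every task of $v$ other than $\theta$ and $\theta'$ has its own courier as guest. If $\theta'\ne\theta$, then $C_\theta$ is the guest of $\theta'$, and swapping $C_\theta$ with $C_{\theta'}$ improves (O6). So (b) holds.
\end{proof}

Say that $\theta=(v,\sigma)$ is \emph{called} if its sensor in $R_u$ has bit $\sigma(u)$ for every $u\in\Gamma[v]$.

\begin{claim}\label{cl:rest}
The following statements hold.
\begin{enumerate}[label=(\alph*),nosep]
\item A keeper that rides its vertex rail is at an end. All bits of that rail are then equal.
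\item If $\theta$ is neither active nor called, all bits of $R_\theta$ are $0$.
\item If $\theta$ is called but not active, then $C_\theta$ rides $R_\theta$. Either it is at the top, or a step up would violate a link.
\end{enumerate}
\end{claim}
\begin{proof}
Let $j$ be the first edge slot of the vertex rail. A step down from a position $p\le2j$ changes no bit, or resets a $0$-sensor or a $0$-lock to $0$. A step up from $p>2j$ changes no bit, or sets an edge slot, a $1$-lock or a $1$-sensor to $1$. Neither step violates a link, and both improve (O7) when the keeper rides. This proves (a).

Flipping the bit of a waiting slot preserves (O1)--(O9). So, by (O10), every waiting slot agrees with its sensor. If $\theta$ is not active, swapping $C_\theta$ with a blank of $\theta$ preserves (O1)--(O10). By (O11), the courier therefore rides $R_\theta$ if $\theta$ is called, and is in a waiting slot otherwise. In the latter case a blank rides $R_\theta$.

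A step of a courier or a blank in $R_\theta$ can affect only (O2) and (O12), and a step down violates no link. This gives (b) and (c).
\end{proof}

\begin{claim}\label{cl:inactive}
No task is active.
\end{claim}
\begin{proof}
Suppose that $\theta=(v,\sigma)$ is active. Then all bits of $R_\theta$ are $1$. Since no link is violated, no other task is active. For each $u\in\Gamma(v)$, all bits of $R_u$ are thus equal by Claim~\ref{cl:rest}(a), and the lock of $\theta$ shows that they equal $\sigma(u)$.

If $C_\theta$ is at $\bar p_\theta$, swap it with $K_v$. This preserves (O1)--(O7) and improves (O8) by $g_\theta(\bar p_\theta)>0$.

Otherwise, consider a step of $C_\theta$ toward $\bar p_\theta$. It preserves (O1) and (O3)--(O7). It also preserves (O8), because the edge term and $g_\theta$ change by the same amount. It improves (O9). So it must violate a link.

Thus the step changes a $\sigma(v)$-lock of $R_v$ to $1-\sigma(v)$, and this lock belongs to a task $\theta'\ne\theta$ whose rail contains a bit $1$. The sensor of $\theta'$ in $R_v$ is a $\sigma(v)$-sensor. By the order of the zones, it lies between $p_\theta$ and the lock, so its bit is already $1-\sigma(v)$. Hence $\theta'$ is neither active nor called. This contradicts Claim~\ref{cl:rest}(b).
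\end{proof}

By Claims~\ref{cl:rest}(a) and~\ref{cl:inactive}, the bits of each vertex rail $R_v$ have a common value $z(v)$.

\begin{claim}
The assignment $z$ solves the \textsc{Local Max-Cut} instance.
\end{claim}
\begin{proof}
Otherwise some task is called. Consider any called task $\theta=(v,\sigma)$. The keeper $K_v$ is at $p_\theta$. If $C_\theta$ were at the top of $R_\theta$, swapping it with $K_v$ would preserve (O1)--(O8) and improve (O9). So, by Claim~\ref{cl:rest}(c), the courier is in a slot of $R_\theta$ with bit $0$, and setting that bit would violate its link. The link does not lead to a lock, because $z$ agrees with $\sigma$. It therefore belongs to a pair $\{\theta,\theta'\}$ whose slot in $R_{\theta'}$ has bit $1$. We say that $\theta$ \emph{waits at} this pair.

Choose the called task $\theta$ that waits at the latest pair $\{\theta,\theta'\}$ in the fixed order. By Claim~\ref{cl:rest}(b), the task $\theta'$ is also called. Its courier is in a slot with bit $0$, which comes after every slot of $R_{\theta'}$ with bit $1$. So $\theta'$ waits at a later pair, a contradiction.
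\end{proof}

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}
\paragraph{Agents and items.}
Assign one matching edge and one socket to each link. Each slot $s$ of the link receives one triple $(a_s,b_s,b'_s)$ of the socket and one end of the edge, called its \emph{port} $P_s$. Among the other agents, choose a distinct \emph{helper} $Q_s$ for each slot and a distinct agent for each token. This uses $6m\le n$ agents.

The ports, helpers, tokens and triples of a group form a block. The remaining agents and items form blocks with one agent and one item. The \emph{level} of an item for an agent is $0$ outside her block and $1$ inside it, except that the triple of $s$ has level $2$ for $P_s$ and $Q_s$.

Suppose that the ports of a link $\{s,\bar s\}$ hold items of their own triples, and write $x_s=[P_s\text{ holds }a_s]$. By the definition of a socket, the adjacency of their items equals
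\[
\chi(b_s,b_{\bar s})+\alpha_sx_s+\alpha_{\bar s}x_{\bar s}+\delta x_sx_{\bar s}
\]
for fixed integers $\alpha_s,\alpha_{\bar s}$, where $|\delta|\in\{1,2\}$. Renaming the two values of one bit in the slot system negates the coefficient of its link and modifies $f$, without changing the local optima. So we may assume that $J_{s\bar s}\,\delta\ge0$.

When discussing a slot $s$ and a token $t$ of its group, we abbreviate
\[
J=J_{s\bar s},\quad J^-=\min\{0,J\},\quad J^+=\max\{0,J\},\quad D=f(t,s,1)-f(t,s,0).
\]
We also put $\eta=2$ if $D+J^+<0$, and $\eta=-2$ otherwise.

\paragraph{An ideal market.}
At first we keep only the matching edges, and give each the non-negative integer weight $\hat w=4J/\delta$. The provisional valuations are as follows, with all others zero.
\[
\begin{array}{c|ccc}
 & a_s & b_s & b'_s\\\hline
P_s & -\hat w\alpha_s & 1 & 0\\
Q_s & 4J^--1 & 0 & 0\\
t & 4f(t,s,0) & 4f(t,s,1) & 4f(t,s,1)+\eta
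\end{array}
\]
Let the integer $M\ge1$ bound every difference between two utilities of the same agent. Add $3M$ times the level to each valuation. We call gains in this market \emph{ideal}.

Suppose again that both ports of a link are in their triples, and put $y=Jx_{\bar s}\in\{J^-,J^+\}$. Up to terms that do not depend on her own item, the ideal utility of $P_s$ is
\begin{equation}\label{eq:port}
4y\,x_s+[P_s\text{ holds }b_s].
\end{equation}

We assign an integer \emph{quote} $q_i(a,b)$ to every move of an agent $i$ from $a$ to $b$. If $i$ is not a port, the quote is her difference in valuation, which equals her ideal gain. If $i$ is a port and $a,b$ are not both in her triple, the quote is $3M$ times her change in level, minus $M$. This is at most her ideal gain. Within her triple, a port has the following quotes.
\[
\begin{array}{c|cccccc}
\text{move} & b'_s\to b_s & b_s\to b'_s & b'_s\to a_s & a_s\to b'_s & b_s\to a_s & a_s\to b_s\\\hline
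\text{quote} & 1 & -1 & 4J^- & -4J^+ & 4J^+-1 & 1-4J^-
\end{array}
\]
Suppose that the linked port stays at an item of her own triple. By \eqref{eq:port}, the first four quotes are at most the ideal gain. The fifth equals the ideal gain if $y=J^+$, and the sixth equals it if $y=J^-$.

Call a swap \emph{good} if both ideal gains are at least their quotes and the two quotes sum to at least $1$.

\paragraph{The actual market.}
Multiply all ideal valuations by $2n$. Give each matching edge the weight $2n\hat w+1$, and every other edge of $G$ the weight $1$. Set
\[
c_i(a,b)=2n\,q_i(a,b)-n .
\]
All these numbers are integers computable in polynomial time. Each actual utility is $2n$ times the ideal utility plus a number between $0$ and $n-1$. In a good swap, an agent with quote $q$ therefore gains at least $2nq-(n-1)$, which exceeds her cost. The two costs sum to at least $2n-2n=0$. Thus every good swap blocks.

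Fix a $2$-stable allocation. It admits no good swap.

\begin{claim}
The triple of each slot $s$ is held by $P_s$, $Q_s$ and one token of the group of $s$.
\end{claim}
\begin{proof}
Consider a swap whose two items do not lie in a common triple. If it raises one agent's level and does not lower the other's, then the quotes sum to at least $(3M-M)-M\ge1$, and the swap is good.

An agent outside her block has such a swap with an agent of another block who holds an item of hers. So everyone is in her own block. If $P_s$ or $Q_s$ is now outside the triple of $s$, she has such a swap with any holder of that triple other than $P_s$ and $Q_s$. Hence all ports and helpers are in their triples, and the tokens hold the remaining items of their blocks.
\end{proof}

Let $t_s$ be the token in the triple of $s$. Together with the bits $x_s$, this defines a state of the slot system.

\begin{claim}
Every helper $Q_s$ holds $b'_s$, and no flip of a bit improves the state.
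\end{claim}
\begin{proof}
Fix $s$, and write $P,Q,t$ for $P_s,Q_s,t_s$. Raising $x_s$ changes the value of the state by the integer $D+y$, and lowering it changes the value by $-(D+y)$. Each row below exhibits a good swap.
\[
\begin{array}{llll}
\toprule
\text{holders of }(a_s,b_s,b'_s) & \text{case} & \text{swap} & \text{sum of quotes}\\
\midrule
(Q,t,P) & \text{always} & P,Q & 1\\
(t,Q,P) & \text{always} & P,Q & 1\\
(Q,P,t) & \eta=-2 & P,t & 1\\
(Q,P,t) & \eta=2 & Q,t & -4(D+J^-)-1\ge3\\
(P,Q,t) & \eta=-2 & Q,t & 2\\
(P,Q,t) & \eta=2 & P,t & -4(D+J^+)-2\ge2\\
\midrule
(t,P,Q) & D+y>0,\ y=J^+ & P,t & 4(D+J^+)-1\ge3\\
(t,P,Q) & D+y>0,\ y=J^- & Q,t & 4(D+J^-)+\eta-1\ge1\\
(P,t,Q) & \eta=2 & Q,t & 2\\
(P,t,Q) & \eta=-2,\ D+y<0 & P,t & 1-4(D+J^-)\ge5\\
\bottomrule
\end{array}
\]
In the fourth and sixth rows, $\eta=2$ gives $D+J^-\le D+J^+\le-1$. In the last row, $D+y<0\le D+J^+$ forces $y=J^-$, so the port's ideal gain equals her quote.

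The first six rows cover every arrangement in which $Q$ does not hold $b'_s$. The last four cover every remaining case in which flipping $x_s$ would improve the state.
\end{proof}

Consequently, $t_s$ holds $a_s$ if $x_s=0$ and $b_s$ if $x_s=1$. Every token $t$ of the group has ideal valuation $4f(t,s,x_s)+3M$ for that item. The quotes for a swap of two tokens of a group therefore sum to four times the change in the value of the state. An improving swap of tokens would thus be good, and so there is none. The state is locally optimal. \qed

\end{document}
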